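# MINIMAX REGRET FOR PROJECTED MIRROR DESCENT IN FILTER-STABLE POMDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rapidly forgetting environment should be cheap to explore. The regret theorem for Gate-Aware Memory Policy Optimization (GAMPO) does not quantify this: it retains an unknown critic error, a worst-history projection distortion, and a term quadratic in the batch sizes. We keep its exponential teacher, actor projection, and exploration mixture, and construct a critic that yields an explicit rate. In finite episodic POMDPs with $A$ actions and filter contraction factor $\rho$, regret over $N$ episodes grows as $N^{\alpha_\star}$, where $\alpha_\star=\log(A/\rho)/\log(A/\rho^2)$, up to logarithms and a polynomial in the problem dimensions. A two-state construction shows that no algorithm has a smaller exponent. Observability, latent mixing, and coverage of the comparator are not assumed. Projection error enters linearly, through an average loss on simulated histories. The number of policy updates is linear in the horizon up to logarithms. The guarantees are statistical, and the critic is not claimed to be computationally efficient.

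## 1 Introduction

An action can influence a reward many steps later without leaving an observable trace. In a partially observable Markov decision process (POMDP), a learner must therefore search over action sequences. Filter stability limits how much a long sequence can matter. A regret bound should balance these two effects and should survive the replacement of an ideal policy by a fitted actor.

GAMPO (Anonymous, 2026) alternates between an exponential teacher and a projection onto a recurrent actor. Its main regret result, Theorem 10, is conditional on critic accuracy along the comparator's histories and on projection accuracy at every history. Its Corollary 17 substitutes fitting errors, at the price of an action-probability floor and a history density ratio that can be exponential in the horizon. That paper supplies neither an unconditional rate nor a lower bound within its contractive-filter class.

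Other analyses under filter stability also restrict exploration. Anjarlekar et al. (2025) use an action-probability floor, and Huang et al. (2026) assume concentrability for mirror descent with a neural critic. Jordan & Kamgarpour (2026) assume positive transition and observation probabilities. Their sample complexity has accuracy exponent $2+2\log(A/b)/\log(1/\rho)$, where $b$ is the observation-probability floor. These works treat discounted problems. In the episodic setting we obtain the exponent $2+\log A/\log(1/\rho)$.

Our analysis builds on coverability (Xie et al., 2023) and on layerwise exploration with trusted occupancies (Qian et al., 2024). Amortila et al. (2024a) showed that uniform misspecification need not be amplified by the coverage coefficient. Their method plans optimistically in every episode and deploys its policies exactly. We obtain the same protection with few updates and inexact actors. The main step is a sequence of exploration designs with geometrically shrinking budgets, each repairing the coverage missed by its predecessors.

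The contributions are (i) an explicit regret bound for the GAMPO update that is linear in the memory and projection errors; (ii) the minimax regret exponent for contractive filters; and (iii) the order of the number of epochs needed to attain any larger exponent below one. Appendix A credits the tools used, and Appendix B contains all proofs.

## 2 Problem and Predictive Models

The POMDP has horizon $H$, $S$ latent states, $A\ge2$ actions, and unknown stage-dependent kernels. After action $a_h$ the learner sees an *outcome* $x_h$, comprising a reward $R(x_h)\in[0,1]$ and the next observation. There are $X\ge2$ possible outcomes. The initial state is fixed; a random initial state and observation can be generated by one extra stage. All actions are available at every stage.

A history is $\tau=(a_1,x_1,\dots,a_{h-1},x_{h-1})$. A *model* $\theta$ specifies an outcome law $\theta(\cdot\mid\tau,a)$ at every history, and $P$ denotes the true model. Write $\theta(\tau)$ for the product of outcome probabilities along $\tau$. Write $\pi(\tau)$ and $\pi(\tau,a)$ for the products of action probabilities. The trajectory law is $\theta^\pi(\tau)=\pi(\tau)\theta(\tau)$.

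We identify a policy with the vector $(\pi(\tau,a))$. Policies then form a polytope on which the value $V_\theta^\pi$ is linear (von Stengel, 1996). Put $\mathrm{gap}_\theta(\pi)=\max_{\pi'}V_\theta^{\pi'}-V_\theta^\pi$, omitting the subscript when $\theta=P$. Epoch $k$ deploys $\pi_k$ for $m_k$ episodes, and

$$N=\sum_{k=1}^K m_k\ge2,\qquad \mathrm{Regret}_N=\sum_{k=1}^K m_k\,\mathrm{gap}(\pi_k).$$

The GAMPO update forms a teacher $\tilde\pi_k$, fits an actor $\bar\pi_k$ to it, and adds uniform exploration:

$$\tilde\pi_k(a\mid\tau)\propto\pi_{k-1}(a\mid\tau)\,e^{\eta m_{k-1}\widehat Q_{k-1}(\tau,a)},\qquad \pi_k(a\mid\tau)=(1-\gamma)\bar\pi_k(a\mid\tau)+\frac\gamma A. \tag{1}$$

Theorem 10 of Anonymous (2026) bounds the regret by

$$\frac{\Psi_1+\sum_k\xi_k}{\eta}+\frac\eta8\sum_km_k^2\sum_h(V_h^{\rm osc})^2+\sum_k\epsilon_{Q,k}. \tag{2}$$

Here $\Psi_1$ is an initial KL potential, $V_h^{\rm osc}$ bounds the critic's oscillation, and $\epsilon_{Q,k}$ is its comparator-weighted error. The distortion $\xi_k$ sums, over stages, the largest teacher-to-policy log ratio at any history and action. Since $\sum_km_k^2\ge N^2/K$, expression (2) is at least of order $N/\sqrt K$ even when all errors vanish.

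For nonnegative arrays, $D(p,q)=\|\sqrt p-\sqrt q\|_2$ denotes Hellinger distance. The letter $c$ denotes absolute constants that may change between lines.

## 3 From Memory to Coverage

Fix $W\ge1$. The *window* $\omega(\tau)$ consists of the last $W$ action–outcome pairs of $\tau$, or all of them if there are fewer.

**Assumption 1 (Memory and envelope).** *The learner knows a finite class $\Theta\ni P$, a tolerance $\epsilon\in[1/N,1]$, and a number $C_W$ such that, for every $\theta\in\Theta$ and every stage:*

*(a) $\mathrm{TV}\{\theta(\cdot\mid\tau,a),\theta(\cdot\mid\tau',a)\}\le\epsilon$ whenever $\omega(\tau)=\omega(\tau')$;*

*(b) the envelope $\nu_\theta(\omega)=\max_\pi\theta^\pi\{\omega(\tau)=\omega\}$ satisfies $\sum_\omega\nu_\theta(\omega)\le C_W$.*

Part (b) is coverability of windows. It places no condition on the data collected, and the next proposition shows that it is automatic.

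Call a POMDP *$\rho$-contractive* if, for any two reachable beliefs at one stage, an action–outcome pair possible under both updates them to beliefs whose TV distance is at most $\rho$ times the original. Assumption 4 of Anonymous (2026) implies this property.

**Proposition 2 (Window coverage).** *Every $S$-state POMDP satisfies (b) with $C_W=SA^W$. If it is $\rho$-contractive, its outcome laws extend to zero-probability histories so that (a) holds for every $\epsilon\ge\rho^W$.*

Recurrent predictors also fit this framework. Suppose each model is an LSTM whose readout is $L_{\rm out}$-Lipschitz into TV. Proposition 1 and Definition 2 of Anonymous (2026) then give (a) whenever $\epsilon$ dominates $L_{\rm out}$ times the input diameter times the memory tail at window $W$. Models violating (b) with $C_W=SA^W$ can be discarded without losing $P$.

## 4 A Coverage-Repairing Critic

### 4.1 Blocks, weights, and gain

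Choose a block length $\ell\in\{1,\dots,H\}$, a ratio $\lambda\ge2X^{\ell-1}$, and $\delta\in(0,1/2]$. The basic choice is $\ell=1$, $\lambda=2$. Set

$$B=\lceil H/\ell\rceil,\quad L=\lceil\log_\lambda N\rceil,\quad J=\lceil\log_2L\rceil,\quad C=C_WA^\ell,\quad \beta=2\log\frac{|\Theta|}\delta,\quad \Lambda=\log(2N).$$

In (1), take $\gamma=1/(2HN)$ and any $\eta\ge H\log(A/\gamma)$. We assume $C\beta\le N$, since otherwise any policy satisfies the bound below. For a sufficiently large absolute constant $c_0$, define

$$T_0=C\beta,\qquad T_i=\sqrt{NT_{i-1}},\qquad \Delta_i=c_0\lambda^4H^5\Lambda^2\Big(\epsilon+\sqrt{C\beta/T_i}\Big).$$

Split the stages into $B$ consecutive blocks of length at most $\ell$. Write a history through a given block as $(\tau,y,x)$. Here $\tau$ precedes the block, $x$ is the block's last outcome, and $y$ is everything between. For $\ell=1$, $y$ is a single action. A *cell* is a pair $z=(\omega(\tau),y)$. For a nonnegative weight $\sigma(\tau,y)$, put

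$$w_\theta^\sigma(\omega,y)=\sum_{\tau:\,\omega(\tau)=\omega}\theta(\tau)\,\sigma(\tau,y).$$

A *partial policy* is a policy allowed to quit. Formally, it is a vector $\sigma\ge0$ with $\sum_a\sigma(\tau,a)\le\sigma(\tau)$, where $\sigma(\emptyset)=1$ and $\sigma(\tau,a,x)=\sigma(\tau,a)$. Partial policies are used only for planning.

Given a threshold $u>0$ and an envelope $\nu$ on cells, the gain from adding counts $v$ to counts $n$ is

$$G(n,v)=\sum_{z:\,\nu(z)>0}u\nu(z)\log\Big(1+\frac{v(z)}{u\nu(z)+n(z)}\Big).$$

### 4.2 Procedure

The learner maintains a working model $M$, initially with uniform outcomes. Let $\pi_0$ be uniform and $m_0=N$. For each level $i=1,\dots,J$, set

$$T=T_i,\qquad\Delta=\Delta_{i-1},\qquad u=\sqrt{T\beta/C},\qquad t_r=\max\{u,T\lambda^{-r}\}.$$

Since $1\le\beta\le u\le T\le N$, we have $t_0=T$ and $t_L=u$. Process blocks $j=1,\dots,B$ in order.

1. **Fix the feasible set.** Let $\theta_0$ be a maximum-likelihood model in $\Theta$ for all data so far. Set $\nu(\omega,y)=\nu_{\theta_0}(\omega)$ and $\hat n_0=0$. Call a partial policy $\sigma$ *safe* if $w_M^\sigma\le\mathrm{cap}_{j'}$ in every earlier block $j'<j$ of this level. Let
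$$\mathcal C=\{(\pi,\sigma):\mathrm{gap}_M(\pi)\le2\Delta,\ \sigma\text{ safe},\ \sigma\le\pi\}.$$

2. **Run $L$ epochs.** For $r=0,\dots,L-1$, with $k$ the current epoch, choose
$$(\tilde\pi_k,\sigma_r)\in\arg\max_{(\pi,\sigma)\in\mathcal C}\ \frac{G(\hat n_r,t_rw_M^\sigma)}{t_r}-\frac{\mathrm{KL}(M^\pi\|M^{\pi_{k-1}})}{\eta m_{k-1}}. \tag{3}$$
Fit the actor, mix as in (1), and deploy $\pi_k$ for $m_k=\lceil T\rceil$ episodes. Let $\theta_{r+1}$ be the updated maximum-likelihood model. With an entrywise minimum, set
$$\sigma_r'=\min\{\sigma_r,\pi_k\},\qquad\hat n_{r+1}=\sum_{p\le r}t_p\,w_{\theta_{r+1}}^{\sigma_p'}.$$

3. **Install the block.** Replace the block's kernels in $M$ by $(1-\epsilon)\theta_L+\epsilon/X$. Set $\mathrm{cap}_j=2\hat n_L/u$.

After level $J$, one final epoch uses the remaining episodes. Its teacher minimizes the KL term in (3) subject to $\mathrm{gap}_M(\pi)\le2\Delta_J$. The run stops earlier if $N$ episodes are exhausted.

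The set $\mathcal C$ is compact and convex, so (3) is a concave program. Its solution has the GAMPO form.

**Proposition 3 (Exponential teacher).** *Every teacher above satisfies (1). Its critic is the soft action-value function in $M$ for a nonnegative multiple of the reward plus an exploration bonus.*

### 4.3 Projection loss

Let $\bar M$ be $M$ with uniform outcomes at all but the last stage of the current block. Set $\bar M=M$ in the final epoch; this equality also holds whenever $\ell=1$. Define

$$\epsilon_{P,k}=\max_{M'\in\{M,\bar M\}}D^2\big(M'^{\,\pi_k},M'^{\,\tilde\pi_k}\big).$$

Both models are known to the learner. Since $D^2\le\mathrm{KL}$, each term is at most the expected sum of per-stage KL losses, in either orientation, along trajectories simulated with the first argument's policy. In particular, $\epsilon_{P,k}$ never exceeds the distortion $\xi$ of the same projection in (2). Exact projection, $\bar\pi_k=\tilde\pi_k$, therefore gives $\epsilon_{P,k}\le H\log\frac1{1-\gamma}\le1/N$.

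## 5 Online Regret and Matching Lower Bounds

**Theorem 4 (Explicit regret for projected mirror descent).** *Under Assumption 1, the procedure uses $K\le1+BLJ$ epochs. With probability at least $1-\delta$, if $\epsilon_{P,k}\le\epsilon$ in every epoch, then*

$$\mathrm{Regret}_N\le c\,\lambda^5H^6\log^4(2N)\left(\epsilon N+\sqrt{C_WA^\ell N\log\frac{|\Theta|}{\delta}}\right). \tag{4}$$

*Exact projection always meets the condition on $\epsilon_{P,k}$.*

No critic error or squared batch size remains. The coefficient $C_W$ neither multiplies $\epsilon$ nor appears in a separate burn-in term. Both facts matter below, where $C_W$ grows polynomially with $N$.

For $0<\rho<1$, put

$$d=\frac{\log A}{\log(1/\rho)},\qquad\alpha_\star=\frac{d+1}{d+2}=\frac{\log(A/\rho)}{\log(A/\rho^2)}.$$

**Corollary 5 (Contractive filters).** *Suppose the learner knows $S,A,X,H,\rho$, and its projection routine guarantees $\epsilon_{P,k}\le N^{-1/(d+2)}$, as exact projection does. For every $\alpha\in[\alpha_\star,1)$, the parameters can be chosen so that every $\rho$-contractive POMDP satisfies*

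$$\mathbb E\,\mathrm{Regret}_N\le\tilde O\big(H^{13/2}S^{3/2}A^{3/2}X^{1/2}N^\alpha\big),$$

*where $\tilde O$ hides powers of $\log(SXHN)$. The number of epochs is*

$$K=O\big(H\log N\log\log(4N)\big)\ \text{ if }\alpha=\alpha_\star,\qquad K=O_{\alpha-\alpha_\star}\Big(1+\frac{H\log(AX)}{\log N}\Big)\ \text{ if }\alpha>\alpha_\star.$$

By comparison, (2) needs order $N^{2(1-\alpha)}$ epochs to certify exponent $\alpha$, even with an exact critic.

**Theorem 6 (Necessity within the contractive class).** *Fix $A\ge2$ and $0<\rho<1$.*

*(a) If $H\ge\log_2N+2$, every algorithm has expected regret at least $\rho N^{\alpha_\star}/20$ on some $\rho$-contractive POMDP with $S=X=2$.*

*(b) Every algorithm using at most $(H-1)/\lceil\log_A(2N)\rceil$ epochs, even with adaptive sizes, has expected regret at least $N/2$ on some $\rho$-contractive POMDP with $S=2$ and $X=3$.*

Thus $\alpha_\star$ is the minimax exponent. Part (b) is the known lock argument of Zhang et al. (2022) and Qiao et al. (2022), included for comparison. For fixed $A,X,\rho$ and $\alpha>\alpha_\star$, it shows that $\Theta(1+H/\log N)$ epochs are necessary and sufficient for the regret in Corollary 5, whenever that bound is below $N/2$.

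## 6 Discussion and Conclusion

With a suitable critic, the exponential-teacher update attains the optimal regret exponent for contractive filters. Each additional step of memory multiplies the exploration cost by $A$ and the truncation error by $\rho$. Observations affect only the prefactor, and the actor needs to match its teacher only on average.

Theorem 4 concerns the model-based critic of Section 4, whereas (2) allows arbitrary critics and general observation spaces. We do not analyze GAMPO's Monte Carlo critic, and we do not prove that gradient training of a fixed-width LSTM reaches the projection tolerance. Likelihood maximization and (3) may take exponential time. The polynomial factors are not optimized, and the lower bounds use stage-dependent kernels. At $\alpha=\alpha_\star$, the upper and lower epoch counts differ by a polylogarithmic factor.

# SUPPLEMENTARY MATERIAL

## A Earlier Work and Sources of the Tools

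Table 1: Nearest results and what is added here.

| Work | Known result | Addition |
|---|---|---|
| Anonymous (2026) | Conditional bound (2) | Explicit rate, average projection loss, lower bound |
| Anjarlekar et al. (2025); Huang et al. (2026); Jordan & Kamgarpour (2026) | Window learning under exploration or positivity conditions | Optimal episodic exponent without those conditions |
| Amortila et al. (2024a) | Unamplified misspecification with per-episode optimism | Few epochs and inexact actors |
| Tan et al. (2025) | Square-root actor-critic regret under an eluder condition | Coverability, with a dimension-free number of updates |
| He & Zhou (2026) | Batched regret under coverability | Bound (4) in $\tilde O(H)$ epochs |

Several ingredients are borrowed.

- Paying $A^W$ for a window, without counting its observations, follows Efroni et al. (2022).
- Policy covers based on coverability appear in Amortila et al. (2024b).
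- Safe partial policies adapt trusted occupancies (Qian et al., 2024; see also Hu et al., 2026) and truncated policies (Mhammedi et al., 2023).
- The schedule $T_i$ and the restriction to near-optimal policies are standard in batched learning (Gao et al., 2019; Zhang et al., 2022).
- The likelihood argument (see Liu et al., 2023), soft Bellman recursion (Neu et al., 2017), and Hellinger control of imitation error (Foster et al., 2024) are established tools.
- Theorem 6(a) combines a hidden lock (Krishnamurthy et al., 2016) with the bandit argument of Auer et al. (2002). Its exponent has the form familiar from Lipschitz bandits (Kleinberg et al., 2008).

## B Proofs

### B.1 Window coverage and the teacher

To prove Proposition 2, condition on the history and latent state at the start of the window. Bounding action probabilities by one gives

$$\nu_\theta(\omega)\le\sum_s\Pr_\theta(\text{outcomes of }\omega\mid\text{starting state }s,\ \text{actions fixed to those of }\omega).$$

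For each state and action string, these probabilities sum to one over outcomes. This proves (b).

Two positive-probability histories with the same stage and window either coincide or end with the same $W$ Bayes updates. Their beliefs, and hence their outcome laws, are within $\rho^W$ in TV. At a zero-probability history, copy the law of a positive-probability history with the same stage and window. Use the uniform law if there is none. This changes no trajectory law and proves (a). □

For Proposition 3, write $b=\eta m_{k-1}$. For every nonnegative vector $\pi$, let $F(\pi)$ be the maximum of the gain term in (3) over safe $\sigma\le\pi$. In the final epoch let $F=0$. The function $F$ is finite and concave.

Some strictly positive policy satisfies the gap constraint strictly. The model $M$ and the policy $\pi_{k-1}$ have full support, and $v\log v$ has slope $-\infty$ at zero. Hence the maximizer $\tilde\pi_k$ is strictly positive. The Karush–Kuhn–Tucker conditions give a supergradient $f$ of $F$ and a multiplier $\mu\ge0$ such that $\tilde\pi_k$ maximizes

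$$\langle f,\pi\rangle+\mu V_M^\pi-b^{-1}\mathrm{KL}(M^\pi\|M^{\pi_{k-1}})$$

over all policies. With $\widehat V=0$ after stage $H$, define

$$\widehat Q_{k-1}(\tau,a)=\frac{f(\tau,a)}{M(\tau)}+\sum_xM(x\mid\tau,a)\{\mu R(x)+\widehat V(\tau,a,x)\},$$

$$\widehat V(\tau)=b^{-1}\log\sum_a\pi_{k-1}(a\mid\tau)e^{b\widehat Q_{k-1}(\tau,a)}.$$

Let $\pi^+$ be the teacher that (1) builds from this critic. Telescoping shows that the objective equals $\widehat V(\emptyset)-b^{-1}\mathrm{KL}(M^\pi\|M^{\pi^+})$. Thus $\tilde\pi_k=\pi^+$. □

### B.2 Likelihood and gain estimates

We use the following elementary facts. Merging entries by summation does not increase $D$, and $D^2$ is subadditive over sums of arrays. For arrays of mass at most one, $D^2\le\|p-q\|_1\le2D$. Finally, $p\le2q+2(\sqrt p-\sqrt q)^2$ entrywise, so for $0\le f\le1$,

$$\sum pf\le2\sum qf+2D^2(p,q). \tag{5}$$

Call $\theta\in\Theta$ *consistent* at a given time if $\sum_km_kD^2(\theta^{\pi_k},P^{\pi_k})\le\beta$, summing over completed epochs. The true model is always consistent. Consistency at one time implies consistency at all earlier times.

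**Lemma 7 (Likelihood event).** *With probability at least $1-\delta$, every maximum-likelihood model is consistent when it is computed.*

*Proof.* For an episode $\tau$ drawn under $\pi$, we have $\mathbb E\sqrt{\theta(\tau)/P(\tau)}=1-D^2(\theta^\pi,P^\pi)/2$. The product over episodes of

$$\sqrt{\theta(\tau)/P(\tau)}\,\exp\{D^2(\theta^\pi,P^\pi)/2\}$$

is therefore a nonnegative supermartingale. By the maximal inequality and a union bound, with probability at least $1-\delta$ it never exceeds $|\Theta|/\delta$ for any $\theta$. A likelihood maximizer has likelihood ratio at least one. Taking logarithms proves the claim. □

Through Section B.5 we work on this event and assume $\epsilon_{P,k}\le\epsilon$ for all $k$.

**Lemma 8 (Stability of the gain).** *For nonnegative arrays,*

$$\big|\sqrt{G(n,v)}-\sqrt{G(n',v')}\big|\le D(n,n')+D(v,v').$$

*Moreover, $G(n,\cdot)$ is nondecreasing, concave, and zero at zero, and $G(n,v)+G(n+v,v')=G(n,v+v')$.*

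*Proof.* The last statements follow from the definition. For the first, fix $e>0$ and let

$$\phi(a,b)=e\log\Big(1+\frac{b^2}{e+a^2}\Big),\qquad q=\frac{eb^2}{e+a^2+b^2}\le\min\{\phi,e\}.$$

Then

$$(\partial_b\phi)^2=\frac{4qe}{e+a^2+b^2}\le4\phi,\qquad(\partial_a\phi)^2=\frac{4q^2a^2}{(e+a^2)^2}\le\phi.$$

So $\sqrt\phi$ is 1-Lipschitz in each nonnegative argument. Apply this with $e=u\nu(z)$, $a=\sqrt{n(z)}$, $b=\sqrt{v(z)}$, and use the triangle inequality in $\ell_2$. □

### B.3 Accuracy on safe partial policies

Fix a level and put

$$\iota=\sqrt{32\beta/u}+3\sqrt{2\lambda\ell\epsilon},\qquad\kappa=\sqrt\lambda\,B\iota.$$

We will use $\beta/u=Cu/T=\sqrt{C\beta/T}\ge N^{-1/2}$.

For a partial policy $\sigma$, define

$$D_j^\sigma(\theta,\theta')^2=\sum_\tau\sigma(\tau)\big(\sqrt{\theta(\tau)}-\sqrt{\theta'(\tau)}\big)^2,$$

summing over histories preceding block $j$. For $j=B+1$, sum over complete trajectories.

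Let $\theta(y,x\mid\tau)$ be the product of outcome probabilities inside block $j$. Every model satisfies $\sum_{y,x}\sigma(\tau,y)\theta(y,x\mid\tau)\le\sigma(\tau)$. Taking uniform outcomes gives $\sum_y\sigma(\tau,y)\le\lambda\sigma(\tau)$. Hence, for every weight $0\le\sigma'\le\sigma$,

$$\sum_zw_\theta^{\sigma'}(z)\le\lambda,\qquad D(w_\theta^{\sigma'},w_{\theta'}^{\sigma'})\le\sqrt\lambda\,D_j^\sigma(\theta,\theta'). \tag{6}$$

Define the local distance

$$E_j^\sigma(\theta,\theta')^2=\sum_{\tau,y}\sigma(\tau,y)\,\theta(\tau)\,D^2\{\theta(y,\cdot\mid\tau),\theta'(y,\cdot\mid\tau)\}.$$

The difference $\sqrt{\theta(\tau,y,x)}-\sqrt{\theta'(\tau,y,x)}$ equals

$$\sqrt{\theta(\tau)}\Big(\sqrt{\theta(y,x\mid\tau)}-\sqrt{\theta'(y,x\mid\tau)}\Big)+\sqrt{\theta'(y,x\mid\tau)}\Big(\sqrt{\theta(\tau)}-\sqrt{\theta'(\tau)}\Big).$$

In $\sigma$-weighted $\ell_2$, the first term has norm $E_j^\sigma$ and the second has norm at most $D_j^\sigma$. Therefore

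$$\big|D_{j+1}^\sigma(\theta,\theta')-E_j^\sigma(\theta,\theta')\big|\le D_j^\sigma(\theta,\theta'). \tag{7}$$

Once block $j$ is installed from $\theta_L$, define for $\theta\in\Theta$ and $z=(\omega,y)$

$$g_\theta(z)=\min_{\tau:\,\omega(\tau)=\omega}D\{\theta_L(y,\cdot\mid\tau),\theta(y,\cdot\mid\tau)\}.$$

Equal windows remain equal when the same pairs are appended. Couple outcomes step by step, with actions fixed to those of $y$. By Assumption 1(a), changing $\tau$ within its window class changes $\theta(y,\cdot\mid\tau)$ or $\theta_L(y,\cdot\mid\tau)$ by at most $2\ell\epsilon$ in $\ell_1$. The same bound holds between $M(y,\cdot\mid\tau)$ and $\theta_L(y,\cdot\mid\tau)$. Passing through the minimizing history gives, for every $(\tau,y)$ in cell $z$,

$$D\{M(y,\cdot\mid\tau),\theta(y,\cdot\mid\tau)\}\le g_\theta(z)+3\sqrt{2\ell\epsilon}, \tag{8}$$

$$\tfrac12\|M(y,\cdot\mid\tau)-\theta(y,\cdot\mid\tau)\|_1\le\min\{1,g_\theta(z)\}+3\ell\epsilon. \tag{9}$$

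Suppose $\theta$ is consistent at the end of block $j$. Each epoch of the block has $t_r\sigma_r'\le m_k\pi_k$. Summing over these epochs, and using (7) and the consistency of $\theta_L$ and $\theta$,

$$\sum_z\hat n_Lg_\theta^2\le\sum_km_kE_j^{\pi_k}(\theta_L,\theta)^2\le4\sum_km_kD^2(\theta_L^{\pi_k},\theta^{\pi_k})\le16\beta. \tag{10}$$

**Lemma 9 (Safe accuracy).** *If $\sigma$ is safe and $\theta$ is consistent at the start of block $j$, then $D_j^\sigma(M,\theta)\le(j-1)\iota$.*

*Proof.* In each earlier block $j'$, safety gives $w_M^\sigma\le2\hat n_L/u$ with that block's counts. Equations (6), (8), and (10) yield

$$E_{j'}^\sigma(M,\theta)\le\Big(\sum_zw_M^\sigma g_\theta^2\Big)^{1/2}+3\sqrt{2\lambda\ell\epsilon}\le\iota.$$

Iterate (7), starting from $D_1^\sigma=0$. □

### B.4 Repairing coverage

Fix a block. On cells with $\nu>0$, let $\psi=u\nu/(u\nu+\hat n_L)$. This quantity is near one where the final counts are small.

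**Lemma 10 (Coverage repair).** *There is a number $s$ with $\kappa\le s\le c\lambda\Lambda\kappa$, common to all blocks of the level, such that every $(\pi,\sigma)\in\mathcal C$ satisfies*

$$\sum_{z:\,\nu(z)>0}w_{\theta_0}^\sigma(z)\,\psi(z)\le2s^2.$$

*Proof.* Define the true counts $n_r=\sum_{p<r}t_pw_P^{\sigma_p'}$. Each $t_p\sigma_p'$ is dominated by the corresponding $m_k\pi_k$. Subadditivity, (6), and the consistency of $\theta_r$ give

$$D^2(n_r,\hat n_r)\le\lambda\beta\le\lambda u\iota^2. \tag{11}$$

Put

$$f_r(\sigma)=\sqrt{G(n_r,t_rw_P^\sigma)/t_r},\qquad\hat f_r(\sigma)=\sqrt{G(\hat n_r,t_rw_M^\sigma)/t_r},\qquad s_r=\max_{(\pi,\sigma)\in\mathcal C}f_r(\sigma).$$

By Lemmas 8 and 9, (6), and (11), every weight dominated by a safe partial policy satisfies

$$|f_r-\hat f_r|\le\sqrt\lambda(B-1)\iota+\sqrt\lambda\,\iota=\kappa.$$

*Each epoch nearly attains $s_r$.* Because $\pi_{k-1}(a\mid\tau)\ge\gamma/A$ and $m_{k-1}\ge\sqrt N$, the penalty in (3) lies between $0$ and $N^{-1/2}\le\iota^2$. Hence $\hat f_r(\sigma_r)\ge s_r-2\kappa$.

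Since $\sigma_r\le\tilde\pi_k$ and $\sigma_r'=\min\{\sigma_r,\pi_k\}$,

$$D^2(w_M^{\sigma_r},w_M^{\sigma_r'})\le\sum_{\tau,y}M(\tau)\Big(\sqrt{\tilde\pi_k(\tau,y)}-\sqrt{\pi_k(\tau,y)}\Big)^2\le\lambda\epsilon_{P,k}\le\kappa^2.$$

The middle inequality holds because the outcomes in $y$ have probability at least $1/\lambda$ under $\bar M$. Lemma 8 now gives $f_r(\sigma_r')\ge s_r-4\kappa$, and consequently $f_r(\sigma_r')^2\ge s_r^2-8\kappa s_r$.

*Shrinking the budget costs little.* Take any $(\pi,\sigma)\in\mathcal C$. By convexity, the mixture $\bar\sigma=(t_r\sigma_r+t_{r+1}\sigma)/(t_r+t_{r+1})$ is also feasible. Additivity, monotonicity, and concavity of $G$ give

$$t_rf_r(\sigma_r')^2+t_{r+1}f_{r+1}(\sigma)^2\le G\big(n_r,(t_r+t_{r+1})w_P^{\bar\sigma}\big)\le\frac{t_r+t_{r+1}}{t_r}\,G(n_r,t_rw_P^{\bar\sigma})\le(t_r+t_{r+1})s_r^2.$$

Since $t_r\le\lambda t_{r+1}$, we obtain $s_{r+1}^2\le s_r^2+8\lambda\kappa s_r$. Therefore

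$$s_{r+1}\le s_r+4\lambda\kappa.$$

*The initial value is small.* Assumption 1(b) gives $\sum_z\nu(z)\le C_WA^\ell X^{\ell-1}\le\lambda C$. Use Jensen's inequality, (6), and the monotonicity of $v\mapsto v\log(1+\lambda T/v)$ to get

$$s_0^2\le\frac{\lambda Cu}{T}\log\Big(1+\frac T{Cu}\Big)\le\kappa^2\Lambda.$$

Thus $s_L+2\kappa\le s:=(\sqrt\Lambda+4\lambda L+2)\kappa\le c\lambda\Lambda\kappa$.

*Conclusion.* Let $w_0=w_{\theta_0}^\sigma$. Apply Lemma 9 to both $P$ and $\theta_0$, and recall that $t_L=u$. Lemma 8, (6), and (11) give $G(\hat n_L,uw_0)/u\le(s_L+2\kappa)^2\le s^2$. The definition of the envelope gives $w_0\le\nu$. Since $\log(1+v)\ge v/2$ on $[0,1]$, we have $G(\hat n_L,uw_0)/u\ge\frac12\sum w_0\psi$. □

### B.5 Value accuracy and regret

Define the true error of block $j$ by

$$\mathcal E_j(\pi)=\frac12\sum_{\tau,y}P(\tau)\,\pi(\tau,y)\,\|P(y,\cdot\mid\tau)-M(y,\cdot\mid\tau)\|_1\in[0,1].$$

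It is linear in $\pi$ and depends on $M$ only through that block. Call the block *$\Delta$-accurate* if $\mathcal E_j(\pi)\le\Delta/(8HB)$ whenever $\mathrm{gap}(\pi)\le\Delta$.

Suppose all blocks are $\Delta$-accurate. Replacing one block at a time gives $|V_M^\pi-V^\pi|\le H\sum_j\mathcal E_j(\pi)$. If $\mathrm{gap}(\pi)>\Delta$, mix $\pi$ with an optimal policy, giving $\pi$ weight $\Delta/\mathrm{gap}(\pi)$. The mixture has gap $\Delta$, so linearity and nonnegativity of $\mathcal E_j$ show that every policy satisfies

$$|V_M^\pi-V^\pi|\le\tfrac18\max\{\Delta,\mathrm{gap}(\pi)\}.$$

The optimal values of $M$ and $P$ consequently differ by at most $\Delta/8$. It follows that

$$\mathrm{gap}(\pi)\le\Delta\ \Rightarrow\ \mathrm{gap}_M(\pi)\le2\Delta,\qquad\mathrm{gap}_M(\pi)\le6\Delta\ \Rightarrow\ \mathrm{gap}(\pi)\le7\Delta. \tag{12}$$

**Lemma 11 (Accuracy invariant).** *Throughout level $i$, all blocks are $\Delta_{i-1}$-accurate. A block installed in level $i$ satisfies $\mathcal E_j(\pi)\le\Delta_i/(8HB)$ whenever $\mathrm{gap}(\pi)\le\Delta_{i-1}$.*

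*Proof.* Initially all blocks are $\Delta_0$-accurate, because $\Delta_0\ge8HB$. Since $\Delta_i\le\Delta_{i-1}$, the second assertion makes a new block both $\Delta_{i-1}$-accurate and $\Delta_i$-accurate. We therefore induct over installations and prove the second assertion for block $j$.

Fix $\pi$ with $\mathrm{gap}(\pi)\le\Delta_{i-1}$. By (12), it met the gap constraint at every block so far in this level.

*A safe part of $\pi$.* Start from $\sigma=\pi$ and visit blocks $1,\dots,j-1$ in order. On entering a block, $\sigma$ is safe, so $(\pi,\sigma)$ lies in that block's set $\mathcal C$. Abbreviate its weights under $P$, $M$, and $\theta_0$ by $w_P$, $w_M$, and $w_0$. Multiply $\sigma(\tau,y)$ and all its descendants by

$$\chi(z)=\min\{1,\,2\hat n_L(z)/(u\,w_M(z))\},$$

with $\chi=1$ when $w_M=0$. The result obeys this block's cap and is safe for the next block.

Since $w_0\le\nu$ and $1-v\le1/(1+v)$, we have $(w_0-\hat n_L/u)_+\le w_0\psi$ where $\nu>0$, and $w_0=0$ elsewhere. Lemma 9 and (6) bound both $D(w_P,w_M)$ and $D(w_M,w_0)$ by $\kappa$. By (5), its entrywise form, and Lemma 10, the true probability removed in this block is at most

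$$\sum w_P(1-\chi)\le2\sum\Big(w_M-\frac{2\hat n_L}u\Big)_++2\kappa^2\le4\sum\Big(w_0-\frac{\hat n_L}u\Big)_++6\kappa^2\le8s^2+6\kappa^2.$$

*Error in block $j$.* We now have $(\pi,\sigma)\in\mathcal C$. Within this block, $\sigma$ equals $\pi$ times a factor depending only on the preceding history. Put $\bar g=\min\{1,g_P\}$. Split $\pi$ into its removed and retained parts, and apply (9), (6), and (5):

$$\mathcal E_j(\pi)\le B(8s^2+6\kappa^2)+3\lambda\ell\epsilon+2\sum w_0\bar g+8\kappa^2.$$

Where $\nu>0$, we have $\bar g\le\psi+\bar g^2/(4\psi)$ and $w_0/\psi\le w_0+\hat n_L/u$. Lemma 10 and (10) give

$$\sum w_0\bar g\le2s^2+\frac14\sum w_0\bar g+\frac{4\beta}u.$$

Both $\beta/u$ and $\lambda\ell\epsilon$ are at most $\kappa^2\le s^2$. Hence

$$\mathcal E_j(\pi)\le cBs^2\le c\lambda^4B^3\ell\Lambda^2\Big(\epsilon+\sqrt{C\beta/T_i}\Big).$$

The constant does not depend on $c_0$. Since $B\ell\le2H$ and $B\le H$, this is at most $\Delta_i/(8HB)$ once $c_0$ is large enough. □

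To prove Theorem 4, let $\Delta=\Delta_{i-1}$ in level $i$ and $\Delta=\Delta_J$ in the final epoch. By the performance-difference identity, $\mathrm{gap}_M(\pi)$ is the $M^\pi$-expectation of the sum of the optimal action-value gaps of $M$ along the trajectory. This sum lies in $[0,H^2]$. Equation (5) gives

$$\mathrm{gap}_M(\pi_k)\le2\,\mathrm{gap}_M(\tilde\pi_k)+2H^2\epsilon\le6\Delta.$$

Lemma 11 and (12) yield $\mathrm{gap}(\pi_k)\le7\Delta$.

Level $i$ uses at most $2BLT_i$ episodes, and $T_i\sqrt{C\beta/T_{i-1}}=\sqrt{C\beta N}$. Also $T_J\ge N^{1-2^{-J}}\ge N^{1-1/L}\ge N/\lambda$. There are $N$ episodes in total, so

$$\mathrm{Regret}_N\le7c_0\lambda^4H^5\Lambda^2\Big\{\epsilon N+\big(2BLJ+\sqrt\lambda\big)\sqrt{C\beta N}\Big\}.$$

Finally, $BLJ\le cH\Lambda^2$ gives (4). The epoch count is immediate from the procedure. □

### B.6 Contractive filters

To prove Corollary 5, describe a POMDP by the $HS^2AX$ entries of its joint outcome and next-state kernels. Partition these entries into cubes of side $1/(SXHN^2)$. Form $\Theta$ by choosing one $\rho$-contractive POMDP from each cube that contains one. With $\delta=1/N$,

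$$\beta\le cHS^2AX\log(SXHN).$$

Two POMDPs in one cube can be coupled for all $N$ episodes with failure probability at most $1/N$. Their values under any policy differ by at most $H/N^2$. Since regret is at most $HN$, replacing the truth by its representative changes expected regret by $O(H)$. The failure event of Theorem 4 adds at most $H$.

Set $\epsilon=N^{-1/(d+2)}$, and let $W$ be the least positive integer with $\rho^W\le\epsilon$. Then $A^{W-1}=\rho^{-d(W-1)}\le N^{d/(d+2)}$. Proposition 2 verifies Assumption 1, and

$$\epsilon N+\sqrt{C\beta N}\le2\sqrt{SA^{\ell+1}\beta}\;N^{\alpha_\star}.$$

For $\alpha=\alpha_\star$, take $\ell=1$ and $\lambda=2$. For $\alpha>\alpha_\star$, take

$$\zeta=\frac{\alpha-\alpha_\star}6,\qquad\lambda=2N^\zeta,\qquad\ell=\min\Big\{H,\ 1+\Big\lfloor\frac{\zeta\log N}{\log(AX)}\Big\rfloor\Big\}.$$

Then $(AX)^{\ell-1}\le N^\zeta$, so $\lambda$ is admissible and $\lambda^5A^{(\ell-1)/2}\le32N^{\alpha-\alpha_\star}$. Moreover, $L\le\lceil1/\zeta\rceil$ and $B\le1+H\log(AX)/(\zeta\log N)$. Theorem 4 gives both claims. □

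### B.7 Lower bounds

For Theorem 6(a), let $W$ be the least positive integer with $(A/\rho^2)^W\ge N$. Then $W+1\le H$ and $\rho^W\ge\rho N^{-1/(d+2)}$.

For each action string $a^\star$ of length $W$, define a POMDP with a hidden bit that starts at one. At stage $h\le W$, the bit stays at one with probability $\rho$ if it is one and $a_h=a_h^\star$. In every other case it becomes zero. At stage $W+1$, the reward is Bernoulli with mean $3/4$ if the bit is one and $1/2$ otherwise, and the bit is reset to zero. All other rewards are zero, and observations are constant.

The Bayes update on the probability $b$ of bit one is $b\mapsto\rho b\,\mathbf 1\{a_h=a_h^\star\}$ for $h\le W$, and is constant afterwards. It is a $\rho$-contraction on the whole simplex.

Let $N_{a^\star}$ count episodes that begin with $a^\star$. Every other episode loses $\rho^W/4$. Compare with the null model whose reward at stage $W+1$ is always a fair coin. The KL divergence from the null interaction law to the law under $a^\star$ is

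$$-\tfrac12\log(1-\rho^{2W}/4)\;\mathbb E_0N_{a^\star}\le\tfrac16\rho^{2W}\,\mathbb E_0N_{a^\star}.$$

Pinsker's and Jensen's inequalities give

$$\frac1{A^W}\sum_{a^\star}\frac{\mathbb E_{a^\star}N_{a^\star}}N\le\frac1{A^W}+\sqrt{\frac{N\rho^{2W}}{12A^W}}\le\frac12+\frac1{\sqrt{12}}<\frac45.$$

Some $a^\star$ therefore has expected regret at least $N\rho^W/20\ge\rho N^{\alpha_\star}/20$.

For part (b), draw $a^\star$ uniformly from the action strings of length $H-1$. An observed bit starts at one and stays there exactly as long as the actions follow $a^\star$. The only reward is the value of the bit at stage $H$. Updated beliefs are determined by the outcome, so the POMDP is $0$-contractive. Its optimal value is one.

Put $q=\lceil\log_A(2N)\rceil$. Couple the real run with a modified run in which, during epoch $k$, the bit is forced to zero after action number $kq\le H-1$. In the modified run, the symbols of $a^\star$ in positions $(k-1)q+1,\dots,kq$ remain uniform given $\pi_k$, $m_k$, and the earlier symbols. The conditional expected number of episodes in epoch $k$ matching the first $kq$ symbols is thus at most $m_kA^{-q}$.

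The probability of any such match is at most $NA^{-q}\le1/2$. Without a match, the two runs coincide and collect no reward. The expected total reward is at most $N/2$, so some $a^\star$ has expected regret at least $N/2$. □
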